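\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mylem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{myrem}{Remark}[section]
\newtheorem{myexa}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\title{\bf Optimal Nash Error of Indefinite Linear-Quadratic Mean Field Games up to the Boundary of Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We study an $N$-player linear-quadratic mean field game with state- and control-dependent noise and indefinite weights. We determine the least Nash error $\epsilon_N^*$ that decentralized strategies can achieve against centralized deviations, allowing the effective control weight $R+D^\top PD$ to degenerate as $N\to\infty$. We assume that the best-response problem is uniformly convex for each large $N$, that its Riccati solutions converge to the limiting value with a uniformly integrable degeneracy, and that the limiting mean equations are uniquely solvable. A penalized Riccati equation then gives $\epsilon_N^*$ up to a factor $1+o(1)$, and a linear feedback attains it. At a simple transversal degeneracy at the initial time, $\epsilon_N^*=\infty$ for large $N$ if an explicit constant is negative, and $\sqrt N\epsilon_N^*$ has an explicit limit if it is positive. For a class of scalar games with negative control weight and nonpositive coupling, the worst-case order is exactly $N^{-1/2}$. Examples with other degeneracies give every order $N^{-\theta}$, $0\le\theta<1$.

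\vspace{2mm}
\noindent{\bf Keywords:}\quad mean field games, direct approach, indefinite control weight, degenerate Riccati equation, $\epsilon$-Nash equilibrium

\section{Introduction}

{\it Mean field games} (MFGs), introduced by Lasry and Lions \cite{LL} and by Huang et al.\ \cite{HMC}, approximate a game with many weakly coupled players by a problem for one player. The resulting strategies are decentralized. Their quality is measured by the Nash error, the largest amount that one player can gain by deviating. For {\it linear-quadratic} (LQ) models the classical estimate is $O(1/\sqrt N)$; see Huang et al.\ \cite{HCM}. Chen et al.\ \cite{CLZ} observed that the control weight $R$ may be indefinite when the control enters the diffusion. Its role is then taken by the effective weight $R+D^\top PD$, where $P$ solves a Riccati equation. Xu and Zhang \cite{XZ} treated MFGs with such diffusions by the fixed-point approach. Cong and Shi \cite{CS} treated the scalar indefinite game by the direct approach, which starts from the $N$-player problem (see also \cite{HZ}). Their main result, Theorem 4.1, gives the error $O(1/\sqrt N)$ against decentralized deviations. Models with common noise or partial observation are studied in \cite{CSW,CNW}.

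Two sharper results are closest to ours. Huang and Yang \cite{HY} obtained decentralized $O(1/N)$-Nash equilibria with indefinite weights and controlled diffusions. Their model also has common noise and coupled dynamics, and they require the limiting effective weight to be positive definite on the closed time interval. Wang et al.\ \cite{WZFL} constructed exact equilibria of finite-population games when deviations are also decentralized. For that reason we measure the error against centralized deviations, which is the stronger requirement.

For a negative $R$, uniform positivity of the effective weight can be lost at a finite horizon. With a single player, this boundary of convexity is treated by perturbing $R$; see Sun et al.\ \cite{SLY} and Wang et al.\ \cite{WSY}. A game has an additional difficulty. Nearly optimal controls produce states with large variance, and a fully informed opponent profits from that variance. In this paper we find the best balance between these two sources of error. The contributions are the following.

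$\bullet$ In any dimension, we construct a linear decentralized feedback whose error is minimal, up to a factor $1+o(1)$, among all decentralized profiles, including nonlinear and asymmetric ones (Theorem \ref{main}). Uniform positivity is replaced by the convexity, convergence and integrability conditions (A4)--(A5), and the mean equations must satisfy the uniqueness condition (A6). In the uniformly positive case the error is $O(1/N)$, the order known from \cite{HY}.

$\bullet$ Suppose that one eigenvalue of the effective weight vanishes transversally at $t=0$. Under (A6) and a sign condition we compute $\lim\sqrt N\epsilon_N^*$; under the opposite sign the error is infinite (Theorem \ref{threshold}). When the limit is positive, no decentralized profile has error $O(1/N)$, the usual mean field feedback is not admissible, and the exact decentralized equilibrium has a strictly worse constant than our strategy.

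$\bullet$ For a class of scalar games with negative $R$ and nonpositive coupling, we prove the bound $O(1/\sqrt N)$ with a constant independent of the distance to the boundary of convexity (Theorem \ref{uniform}). This order is optimal for the class. Outside the class, the least error can decay like any power $N^{-\theta}$, $0<\theta<1$, or fail to vanish.

Section 2 states the problem and Section 3 constructs the strategies. Section 4 proves the upper and lower bounds. Section 5 contains two examples in closed form, and Section 6 concludes.

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $|z|_Q^2:=z^\top Qz$ for symmetric $Q$, and $\|\cdot\|_\infty$ for the essential supremum in time. Time arguments are often suppressed, differential equations hold almost everywhere, and integrals without limits are over $[0,T]$. The letter $c$ denotes a positive constant that may change from line to line.

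\section{Problem formulation}

Agent $\mathcal A_i$, $1\le i\le N$, has state $x_i\in\mathbb R^n$ and control $u_i\in\mathbb R^d$, with
\begin{equation}\label{state}
dx_i=(Ax_i+Bu_i+f)dt+(Cx_i+Du_i+g)dW_i,\qquad x_i(0)=\xi_i.
\end{equation}
With $x^{(N)}:=\frac1N\sum_jx_j$, its cost is
\begin{equation}\label{cost}
J_i^N(u)=\frac12\E\Big\{\int\big(|x_i-\Gamma x^{(N)}-\eta|_Q^2+|u_i|_R^2\big)dt+|x_i(T)-\Gamma_0x^{(N)}(T)-\eta_0|_H^2\Big\}.
\end{equation}
The following assumptions are in force throughout.

\noindent{\bf (A1)} The $\xi_i$ are i.i.d.\ and square integrable, with mean $\bar\xi$.

\noindent{\bf (A2)} The $W_i$ are independent scalar Brownian motions, independent of the $\xi_i$.

\noindent{\bf (A3)} All coefficients are deterministic, bounded and measurable, and $Q,R,H$ are symmetric.

The model of \cite{CS} is the case $n=d=1$, $Q,H\ge0$. Let $\mathscr U_d^i$ be the space of square-integrable controls that are progressively measurable for the filtration $\mathcal F^i$ of $(\xi_i,W_i)$. Define $\mathscr U_c^i$ in the same way with the filtration of all agents, and let $\mathscr U_d:=\prod_i\mathscr U_d^i$. Put
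\[
\epsilon_N(u):=\max_i\Big[J_i^N(u)-\inf_{v\in\mathscr U_c^i}J_i^N(v,u_{-i})\Big],\qquad
\epsilon_N^*:=\inf_{u\in\mathscr U_d}\epsilon_N(u).
\]

\noindent{\bf (P$^*$)}: Determine $\epsilon_N^*$ up to a factor $1+o(1)$, and find decentralized strategies that attain it.

Since $\mathscr U_d^i\subset\mathscr U_c^i$, every upper bound on $\epsilon_N(u)$ also applies to the problem of \cite{CS}. Our lower bounds concern centralized deviations only.

For a symmetric matrix $X$, let $\alpha[X]:=R+D^\top XD$ and $\beta[X]:=B^\top X+D^\top XC$. Given bounded symmetric weights $(q(\cdot),q_T)$, consider
\begin{equation}\label{ric}
\dot X+A^\top X+XA+C^\top XC-\beta[X]^\top\alpha[X]^{-1}\beta[X]+q=0,\qquad X(T)=q_T.
\end{equation}
A solution is {\it strongly regular} on an interval if $\alpha[X]\ge\varepsilon I$ a.e.\ there for some $\varepsilon>0$. Let
\[
J^0(t,z;u):=\E\Big\{\int_t^T(|x|_q^2+|u|_R^2)ds+|x(T)|_{q_T}^2\Big\},
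\]
where $x$ solves (\ref{state}) with $f=g=0$ and $x(t)=z$. We use the following known result.

\begin{mylem}[Sun, Li and Yong \cite{SLY}]\label{sly}
Equation (\ref{ric}) has a strongly regular solution on $[0,T]$ if and only if $J^0(0,0;u)\ge\varepsilon\E\int|u|^2dt$ for some $\varepsilon>0$ and all $u$. This solution is unique, and $|z|_{X(t)}^2=\min_uJ^0(t,z;u)$.
\end{mylem}

\section{Design of decentralized strategies}

Fix $N\ge2$ and set
\[
Q_N:=(I-\tfrac\Gamma N)^\top Q(I-\tfrac\Gamma N),\qquad S_N:=(I-\tfrac\Gamma N)^\top Q\Gamma,\qquad \eta_N:=(I-\tfrac\Gamma N)^\top Q\eta.
\]
Define $H_N,S_N^0,\eta_N^0$ by the same formulas from $(H,\Gamma_0,\eta_0)$. In this section we suppose that (\ref{ric}) with weights $(Q_N,H_N)$ has a strongly regular solution $P_N$ on $[0,T]$. Put
\begin{gather*}
\alpha_N:=\alpha[P_N],\qquad\beta_N:=\beta[P_N],\qquad G_N:=B\alpha_N^{-1}B^\top,\\
A_N:=A-B\alpha_N^{-1}\beta_N,\qquad C_N:=C-D\alpha_N^{-1}\beta_N,\\
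\mu_N:=1+|\alpha_N^{-1/2}B^\top|^2+|\alpha_N^{-1/2}\beta_N|^2,\qquad \|v\|_N^2:=\E\int|v|^2_{\alpha_N^{-1}}dt.
\end{gather*}
Let $\Phi_N(s,t)$ be the transition matrix of $A_N$. We sometimes drop the index $N$ from objects other than $A_N,C_N,Q_N,H_N,\eta_N$. Limiting objects always carry the index $\infty$.

We first compute the gain from a deviation.

\begin{mylem}\label{br}
Let $u\in\mathscr U_d$ and $z_i:=\frac1N\sum_{j\ne i}x_j$. Let $\varphi_i$ solve, in the filtration of the agents $j\ne i$, the linear backward equation
\[
d\varphi_i=-\big[A_N^\top\varphi_i+P_Nf+C_N^\top P_Ng-S_Nz_i-\eta_N\big]dt+\sum_{j\ne i}\pi_{ij}dW_j,
\]
with $\varphi_i(T)=-S_N^0z_i(T)-\eta_N^0$. Then, for $v\in\mathscr U_c^i$ with state $x$,
\[
J_i^N(v,u_{-i})-\inf_{\mathscr U_c^i}J_i^N(\cdot,u_{-i})=\tfrac12\|\alpha v+\beta x+B^\top\varphi_i+D^\top P_Ng\|_N^2.
\]
\end{mylem}

\begin{proof}
Up to terms independent of $v$, the running cost in $2J_i^N$ is $|x|_{Q_N}^2-2x^\top(S_Nz_i+\eta_N)+|v|_R^2$, and the terminal cost is the value at $T$ of $|x|_{P_N}^2+2x^\top\varphi_i$. Apply It\^o's formula to the latter process, noting that $\varphi_i$ has no $dW_i$ term. Its drift plus the running cost equals $|\alpha v+\beta x+B^\top\varphi_i+D^\top P_Ng|_{\alpha^{-1}}^2$ plus terms independent of $v$. The feedback that annihilates this square is admissible because $\alpha^{-1}$ is bounded.
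\end{proof}

The means are governed by the boundary value problem
\begin{equation}\label{bvp}
\left\{\begin{aligned}
\dot m&=A_Nm-G_N\varphi+F_1,& m(0)&=m_0,\\
\dot\varphi&=-A_N^\top\varphi+(1-\tfrac1N)S_Nm+F_2,&\varphi(T)&=-(1-\tfrac1N)S_N^0m(T)+\varphi_0.
\end{aligned}\right.
\end{equation}
We suppose in this section that it is uniquely solvable.

\begin{myrem}\label{K}
It suffices that
\[
\dot K+A_N^\top K+KA_N-KG_NK-(1-\tfrac1N)S_N=0,\qquad K(T)=-(1-\tfrac1N)S_N^0
\]
be solvable on $[0,T]$, since (\ref{bvp}) is then triangular in $(m,\varphi-Km)$; compare \cite{HZ}. This always holds in the scalar case with $Q,H\ge0$ and $\Gamma,\Gamma_0\le0$. Indeed, $K$ then lies between $0$ and the solution of the equation without the quadratic term.
\end{myrem}

Let $(\bar x_N,\phi_N)$ solve (\ref{bvp}) with
\[
m_0=\bar\xi,\quad\varphi_0=-\eta_N^0,\quad F_1=f-B\alpha^{-1}D^\top P_Ng,\quad F_2=\eta_N-P_Nf-C_N^\top P_Ng,
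\]
and put
\[
\delta_N:=B^\top\phi_N+D^\top P_Ng,\qquad\bar u_N:=-\alpha^{-1}(\beta\bar x+\delta),\qquad\sigma_N:=C\bar x+D\bar u+g.
\]
Then $\dot{\bar x}=A\bar x+B\bar u+f$. Under the feedback
\begin{equation}\label{exact}
u_i^\circ=-\alpha^{-1}(\beta x_i+\delta)
\end{equation}
we have $\E x_i=\bar x$ and $\E\varphi_i=\phi$. By Lemma \ref{br} and independence, $u^\circ$ is an exact equilibrium against decentralized deviations, of the kind found in \cite{WZFL}.

To reduce the error against centralized deviations, we penalize the fluctuations that other agents can exploit. Let
\[
\dot\Pi_N+A_N^\top\Pi_N+\Pi_NA_N+S_N=0,\qquad\Pi_N(T)=S_N^0,
\]
and set $w_N:=\Pi_N^\top G_N\Pi_N$ and $\lambda_N:=(N-1)/N^2$. For one agent with decentralized control $u$ and state $x$, define
\begin{equation}\label{aux}
\mathcal J_N(u):=\frac12\|\alpha u+\beta x+\delta\|_N^2+\frac\lambda2\E\int|x-\bar x|_w^2dt.
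\end{equation}
Since $w\ge0$, Lemma \ref{sly} gives a strongly regular solution $\tilde P_N\ge P_N$ of (\ref{ric}) with weights $(Q_N+\lambda w,H_N)$. Put $\Delta_N:=\tilde P_N-P_N$, $\tilde\alpha:=\alpha[\tilde P_N]$ and $\tilde\beta:=\beta[\tilde P_N]$, and let
\[
\dot\chi+(A-B\tilde\alpha^{-1}\tilde\beta)^\top\chi+(C-D\tilde\alpha^{-1}\tilde\beta)^\top\Delta\sigma=0,\qquad\chi(T)=0.
\]
Our strategies are
\begin{equation}\label{strategy}
\hat u_i=\bar u-\tilde\alpha^{-1}\big[\tilde\beta(x_i-\bar x)+B^\top\chi+D^\top\Delta\sigma\big],\qquad i=1,\dots,N,
\end{equation}
and our candidate for the least error is
\begin{equation}\label{EN}
\mathcal E_N:=\frac12\E|\xi_1-\bar\xi|^2_{\Delta(0)}+\frac12\int\Big(|\sigma|_\Delta^2-|B^\top\chi+D^\top\Delta\sigma|^2_{\tilde\alpha^{-1}}\Big)dt.
\end{equation}

\begin{mypro}\label{auxsol}
The feedback (\ref{strategy}) minimizes $\mathcal J_N$, and the minimum is $\mathcal E_N$.
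\end{mypro}

\begin{proof}
Let $x$ solve (\ref{state}) with data $(\zeta,f',g')$ in place of $(\xi_i,f,g)$, where $f',g'$ are bounded and deterministic. Let $\delta'$ also be bounded and deterministic. Subtracting the two Riccati equations gives
\begin{equation}\label{Delta}
\dot\Delta+A^\top\Delta+\Delta A+C^\top\Delta C+\lambda w+\beta^\top\alpha^{-1}\beta-\tilde\beta^\top\tilde\alpha^{-1}\tilde\beta=0,\qquad\Delta(T)=0.
\end{equation}
It\^o's formula for $|x|_\Delta^2$ therefore yields
\begin{equation}\label{identity}
\begin{aligned}
&\|\alpha u+\beta x+\delta'\|_N^2+\lambda\E\int|x|_w^2dt\\
&\qquad=\E|\zeta|_{\Delta(0)}^2+\E\int\big(|\tilde\alpha u+\tilde\beta x+\tilde\delta|_{\tilde\alpha^{-1}}^2+2l^\top x+l_0\big)dt,
\end{aligned}
\end{equation}
where $\tilde\delta:=\delta'+D^\top\Delta g'$ and
\begin{equation}\label{l}
\begin{aligned}
l&:=\beta^\top\alpha^{-1}\delta'-\tilde\beta^\top\tilde\alpha^{-1}\tilde\delta+\Delta f'+C^\top\Delta g',\\
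l_0&:=|\delta'|_{\alpha^{-1}}^2-|\tilde\delta|_{\tilde\alpha^{-1}}^2+|g'|_\Delta^2.
\end{aligned}
\end{equation}
For the original state, apply (\ref{identity}) to the pair $(x-\bar x,u-\bar u)$, whose data are $(\xi_i-\bar\xi,0,\sigma)$, with $\delta'=0$. Then $l=(C-D\tilde\alpha^{-1}\tilde\beta)^\top\Delta\sigma$. Eliminate the linear term by differentiating $\chi^\top\E(x-\bar x)$, which vanishes at both ends. This gives
\[
2\mathcal J_N(u)=2\mathcal E_N+\E\int\big|\tilde\alpha(u-\bar u)+\tilde\beta(x-\bar x)+B^\top\chi+D^\top\Delta\sigma\big|^2_{\tilde\alpha^{-1}}dt.\qedhere
\]
\end{proof}

We next derive estimates that use no lower bound on $\alpha$. Let $M$ bound the following quantities: $T$, $\E|\xi_1|^2$, the sup norms of the coefficients and of $P_N$, the integral $\int\mu_Ndt$, and the norm of the solution map of (\ref{bvp}) from $\mathbb R^{2n}\times L^1$ to $L^\infty$. Until the end of Proposition \ref{finite}, $c$ depends only on $M$ and the dimensions.

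Since $|A_N|+|G_N|\le c\mu_N$, we have $|\Phi|+|\Pi|\le c$ and $|w|\le c\mu_N$. Testing with $u=0$ in Lemma \ref{sly} gives $0\le\Delta\le cI$. If $\alpha[X]>0$ and $Y\ge0$, then
\begin{equation}\label{mono}
\alpha[X+Y]^{-1}\le\alpha[X]^{-1},\qquad|\alpha[X+Y]^{-1/2}D^\top Y|\le|Y|^{1/2}.
\end{equation}
As $\tilde\beta=\beta+B^\top\Delta+D^\top\Delta C$, it follows that
\begin{equation}\label{tilde}
|\tilde\alpha^{-1/2}B^\top|^2+|\tilde\alpha^{-1/2}\tilde\beta|^2\le c\mu_N,\qquad|\tilde\alpha^{-1/2}\tilde\delta|\le|\alpha^{-1/2}\delta'|+c|g'|.
\end{equation}
Let $\mathcal N(\zeta,f',g',\delta')$ be the square root of the infimum over $u$ of the left side of (\ref{identity}).

\begin{mylem}\label{semi}
$\mathcal N$ is a seminorm, $\mathcal N(\zeta,0,0,0)^2=\E|\zeta|^2_{\Delta(0)}$, and
\begin{gather}
\mathcal N(0,f',g',\delta')^2\le c\big(\|f'\|_\infty+\|g'\|_\infty+\|\delta'\|_N\big)\int|l|dt+\int|l_0|dt,\label{Nbound}\\
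\big|\sqrt{2\mathcal E_N}-\mathcal N(\xi_1,f,g,\delta_N)\big|\le cN^{-1/2}\|\bar x_N\|_\infty.\label{centre}
\end{gather}
\end{mylem}

\begin{proof}
The left side of (\ref{identity}) is the squared norm of a linear function of the control and the data. Hence $\mathcal N$ is a quotient seminorm. The formula for $\mathcal N(\zeta,0,0,0)$ is immediate from (\ref{identity}). For (\ref{Nbound}), take $u=-\tilde\alpha^{-1}(\tilde\beta x+\tilde\delta)$. By (\ref{tilde}) and Gronwall's inequality, $\|\E x\|_\infty\le c(\|f'\|_\infty+\|g'\|_\infty+\|\delta'\|_N)$. Finally, (\ref{centre}) follows from Proposition \ref{auxsol} and the triangle inequality.
\end{proof}

\section{$\epsilon$-Nash equilibria}

We first compare $\epsilon_N^*$ with $\mathcal E_N$ for fixed $N$. Define
\[
\rho_N:=N^{-1/2}+\sup\big\{\mathcal N(0,0,0,B^\top h):h\text{ deterministic},\ \|h\|_\infty\le1\big\}.
\]
Taking $u=0$ shows that $\rho_N\le c$.

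\begin{mypro}\label{finite}
Under the hypotheses of Section 3,
\[
(1+c\rho_N)^{-2}\mathcal E_N\le\epsilon_N^*\le\epsilon_N(\hat u)\le(1+c\rho_N)^2\mathcal E_N.
\]
Moreover, $\epsilon_N(u^\circ)=\mathcal J_N(u^\circ)$.
\end{mypro}

\begin{proof}
Identify each $\mathscr U_d^i$ with one space of functionals of $(\xi,W)$. By Lemma \ref{br}, each agent's gain is the squared norm of an affine function of the profile. Thus $\epsilon_N$ is convex, and it is invariant under permutations. Averaging over permutations reduces the problem to profiles in which all agents use the same functional $u$.

For such a profile put $y:=x-\bar x$ and $r:=\alpha u+\beta x+\delta$. The drift of $y$ is $A_Ny+B\alpha^{-1}r$, and $\E y(0)=0$. Hence
\begin{equation}\label{meany}
\|\E y\|_\infty\le c\int|B\alpha^{-1}\E r|dt\le c\|r\|_N.
\end{equation}
We have $\varphi_i=\phi-\frac1N\sum_{j\ne i}\psi_j$, where
\begin{equation}\label{psi}
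\begin{aligned}
\psi_j(t)&:=\E\Big[\Phi(T,t)^\top S_N^0y_j(T)+\int_t^T\Phi(s,t)^\top S_Ny_j\,ds\,\Big|\,\mathcal F_t^j\Big]\\
&\phantom:=\Pi(t)y_j(t)+\E\Big[\int_t^T\Phi(s,t)^\top\Pi B\alpha^{-1}r_j\,ds\,\Big|\,\mathcal F_t^j\Big].
\end{aligned}
\end{equation}
The second line is It\^o's formula for $s\mapsto\Phi(s,t)^\top\Pi(s)y_j(s)$. Let $h:=(1-\frac1N)\E\psi$. In the Hilbert space of pairs of processes, with norm $\|\cdot\|_N$ in each component, set
\[
\mathbf a(u):=\big(r,\sqrt\lambda B^\top\Pi y\big),\qquad\mathbf b(u):=\big(r-B^\top h,\sqrt\lambda B^\top(\psi-\E\psi)\big).
\]
Then $\|\mathbf a(u)\|^2=2\mathcal J_N(u)$. Lemma \ref{br} and the independence of the agents give $\|\mathbf b(u)\|^2=2\epsilon_N(u)$. By (\ref{meany}), (\ref{psi}) and the Cauchy--Schwarz inequality, $\sup_t\E|\psi-\E\psi-\Pi y|^2\le c\|r\|_N^2$. Therefore
\begin{equation}\label{ab}
\|\mathbf b(u)-\mathbf a(u)+(B^\top h,0)\|\le cN^{-1/2}\|r\|_N.
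\end{equation}
For $u^\circ$ we have $r=0$ and $h=0$, which proves the last assertion.

The vectors $\mathbf a(u)$ form an affine subspace. Let $\mathsf P$ be the orthogonal projection onto the orthogonal complement of its direction space. By Proposition \ref{auxsol}, $\mathsf P\mathbf a(u)=\mathbf a(\hat u)$ for every $u$. For deterministic bounded $h'$,
\begin{equation}\label{proj}
\|\mathsf P(B^\top h',0)\|=\mathcal N(0,0,0,B^\top h')\le\rho_N\|h'\|_\infty.
\end{equation}

{\it Lower bound.} The pair $(\E y,-h)$ solves (\ref{bvp}) with $F_1=B\alpha^{-1}\E(r-B^\top h)$ and all other data zero. Hence $\|h\|_\infty\le c\|\mathbf b(u)\|$, and so $\|r\|_N\le c\|\mathbf b(u)\|$. Applying $\mathsf P$ in (\ref{ab}) and using (\ref{proj}), we obtain $\|\mathbf a(\hat u)\|\le(1+c\rho_N)\|\mathbf b(u)\|$.

{\it Upper bound.} Take $u=\hat u$. For every deterministic bounded $h'$,
\[
\Big|\int h'^\top B\alpha^{-1}\E r\,dt\Big|=|\langle\mathsf P(B^\top h',0),\mathbf a(\hat u)\rangle|\le\rho_N\|h'\|_\infty\|\mathbf a(\hat u)\|.
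\]
By duality, (\ref{meany}) and the first line of (\ref{psi}), $\|h\|_\infty\le c\rho_N\|\mathbf a(\hat u)\|$. Now (\ref{ab}) gives $\|\mathbf b(\hat u)\|\le(1+c\rho_N)\|\mathbf a(\hat u)\|$.
\end{proof}

To let $N\to\infty$ we use the following assumptions. Objects with index $\infty$ are defined from $P_\infty$ by the formulas of Section 3, with $1/N$ replaced by $0$.

\noindent{\bf (A4)} For each large $N$, the strongly regular solution $P_N$ exists on $[0,T]$.

\noindent{\bf (A5)} For $t\in(0,T]$, $P_N(t)\to P_\infty(t)$, where $|z|^2_{P_\infty(t)}=\inf_uJ^0(t,z;u)$ for the weights $(Q,H)$. Moreover, $\alpha_\infty>0$ a.e., and $\{\mu_N\}$ is uniformly integrable on $[0,T]$.

\noindent{\bf (A6)} For $N=\infty$, problem (\ref{bvp}) with zero data has only the zero solution.

No lower bound on $\alpha_N$ that is uniform in $N$ is assumed.

\begin{mythm}\label{main}
Assume (A1)--(A6). Then (\ref{strategy}) is well defined for large $N$, and
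\[
\epsilon_N^*=(1+o(1))\mathcal E_N,\qquad\epsilon_N(\hat u)=(1+o(1))\mathcal E_N.
\]
If $\{|\alpha_N^{-1/2}D^\top P_Ng|^2\}$ is uniformly integrable, in particular if $g=0$, then $\mathcal E_N\to0$. If $\alpha_\infty$ is uniformly positive, then $\mathcal E_N=O(1/N)$.
\end{mythm}

\begin{proof}
By (\ref{ric}), $|\dot P_N|\le c(1+|P_N|)+\mu_N$. So the $P_N$ are bounded and equicontinuous. They converge uniformly, and $P_\infty$ extends continuously to $0$. By Vitali's theorem, $A_N\to A_\infty$ and $G_N\to G_\infty$ in $L^1$. The fundamental matrices of (\ref{bvp}) therefore converge uniformly. By (A6), problem (\ref{bvp}) is uniquely solvable for large $N$, and $M$ can be chosen independently of $N$.

Fix $t>0$, $z$ and a control $u$. Since $\lambda_N\int|w_N|dt\to0$, Lemma \ref{sly} gives $\limsup_N|z|^2_{\tilde P_N(t)}\le J^0(t,z;u)$, with weights $(Q,H)$. Take the infimum over $u$. By (A5) and $\Delta_N\ge0$, we get $\Delta_N(t)\to0$. Also $|\dot\Delta_N|\le c\mu_N$ by (\ref{Delta}) and (\ref{tilde}), so the $\Delta_N$ are equicontinuous. Hence
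\begin{equation}\label{Dzero}
\|\Delta_N\|_\infty\to0.
\end{equation}
This step does not use (A6).

Let $(f',g',\delta')$ range over a bounded set in $L^\infty$. By (\ref{l}), (\ref{Dzero}) and $\alpha_\infty>0$, we have $|l(t)|+|l_0(t)|\to0$ for a.e.\ $t$, uniformly over that set. By (\ref{tilde}),
\[
|l|+|l_0|\le c\big(\mu_N+|\alpha_N^{-1/2}\delta'|^2\big).
\]
For $\delta'=B^\top h$ with $\|h\|_\infty\le1$, the right side is at most $c\mu_N$. Vitali's theorem and (\ref{Nbound}) give $\rho_N\to0$, and Proposition \ref{finite} proves the first assertion.

Under the additional integrability condition, the data defining $(\bar x_N,\phi_N)$ are bounded in $L^1$. Thus $\bar x_N,\phi_N,\delta_N$ are uniformly bounded, and $|\alpha_N^{-1/2}\delta_N|^2$ is uniformly integrable. The same argument gives $\mathcal N(0,f,g,\delta_N)\to0$, so $\mathcal E_N\to0$ by Lemma \ref{semi} and (\ref{Dzero}).

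If $\alpha_\infty$ is uniformly positive, the states under (\ref{exact}) have second moments bounded in $N$. Then $\mathcal E_N\le\mathcal J_N(u^\circ)\le c/N$.
\end{proof}

\begin{myrem}
If (\ref{ric}) with weights $(Q,H)$ has a strongly regular solution on $[0,T]$, then (A4)--(A5) hold by continuous dependence. Solvability of the second limiting Riccati equation of \cite{CS} implies (A6), by Remark \ref{K}. So Theorem \ref{main} covers the setting of \cite[Theorem 4.1]{CS}. The nonvanishing condition stated there must be read as positivity: for $Q=H=0$ and $R=-1$, the costs are unbounded below.

Condition (A5) can also be checked on the limit problem when it is degenerate. Assume (A4), $Q,H\ge0$, $Q\Gamma+\Gamma^\top Q\le0$ and $H\Gamma_0+\Gamma_0^\top H\le0$. Suppose that the value matrix $P_\infty$ is bounded, $\alpha_\infty>0$ a.e., and $\mu_\infty\in L^1$. Then $P_\infty\le P_N\le cI$, testing with fixed controls gives $P_N\to P_\infty$, and (\ref{mono}) gives $\mu_N\le c\mu_\infty$.
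\end{myrem}

We now evaluate $\mathcal E_N$ when the limiting Riccati equation degenerates exactly at the initial time.

\noindent{\bf (A7)} $R,D$ are Lipschitz near $0$, and $B,C,g$ are continuous at $0$. Equation (\ref{ric}) with weights $(Q,H)$ has a solution $P_\infty$ that is continuous on $[0,T]$ and strongly regular on $[t,T]$ for every $t>0$. The kernel of $\alpha_\infty(0)$ is spanned by a unit vector $e$, and
\[
k_0:=\big(e^\top\beta_\infty(0)D(0)e\big)^2>0.
\]

Let $a_\infty(t)$ be the least eigenvalue of $\alpha_\infty(t)$, with unit eigenvector $e(t)$. We shall see that $a_\infty(t)^2\sim2k_0t$, so $\alpha_\infty^{-1}$ is integrable. Let $L_0,L_1$ solve
\begin{equation}\label{L}
\dot L+A_\infty^\top L+LA_\infty+C_\infty^\top LC_\infty+q=0\quad\text{on }(0,T],
\end{equation}
where $q=-Q\Gamma-\Gamma^\top Q$ and $L(T)=-H\Gamma_0-\Gamma_0^\top H$ for $L_0$, while $q=w_\infty$ and $L(T)=0$ for $L_1$. Set
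\[
\kappa_j:=\lim_{t\downarrow0}2a_\infty(t)|D(t)e(t)|^2_{L_j(t)},\qquad p(t):=\Phi_\infty(t,0)D(0)e.
\]

\begin{mythm}\label{threshold}
Assume (A1)--(A3) and (A7). Then $\kappa_0$ exists and is finite.

(i) If $\kappa_0<0$, then $\epsilon_N^*=\infty$ for all large $N$.

(ii) If $\kappa_0>0$, then (A4)--(A5) hold and $\kappa_1\in[0,\infty)$ exists. If (A6) also holds, then, with $\Sigma:=\E|e^\top(\beta_\infty(0)\xi_1+\delta_\infty(0))|^2$,
\begin{gather}
\lim_{N\to\infty}\sqrt N\epsilon_N^*=\lim_{N\to\infty}\sqrt N\epsilon_N(\hat u)=\frac\Sigma{2k_0}\big(\sqrt{\kappa_0+\kappa_1}-\sqrt{\kappa_0}\big),\label{limit}\\
\liminf_{N\to\infty}\sqrt N\epsilon_N(u^\circ)\ge\frac{\Sigma\kappa_1}{4k_0\sqrt{\kappa_0}}.\label{worse}
\end{gather}

(iii) If $Q\Gamma+\Gamma^\top Q\le0$ and $H\Gamma_0+\Gamma_0^\top H<0$, then $\kappa_0>0$. If both inequalities are reversed, then $\kappa_0<0$. In case (ii), $\kappa_1>0$ unless $B^\top\Pi_\infty p=0$ a.e.
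\end{mythm}

\begin{proof}
{\it Step 1: the equation near the degeneracy.} Let $\mathcal O$ be a small closed ball around $P_\infty(0)$, and let $t_0>0$ be small. On $[0,t_0]\times\mathcal O$, the least eigenvalue $a$ of $\alpha[X]$ is simple. Let $\Theta$ be its spectral projection. When $a>0$ we have $\alpha[X]^{-1}=\Theta/a+\Xi$, where $a,\Theta,\Xi$ are smooth functions of $\alpha[X]$ on the whole neighborhood. Along a solution of (\ref{ric}), $\dot a=\tr(\Theta\frac d{dt}\alpha[X])$. Hence
\begin{equation}\label{fold}
\dot X=\frac Va+U-q,\qquad\frac d{dt}a^2=2k+aU_0-2a\tr(\Theta D^\top qD),
\end{equation}
where $V:=\beta[X]^\top\Theta\beta[X]$ and $k:=\tr(\Theta D^\top VD)$. The functions $V,U,k,U_0$ of $(t,X)$ are bounded and Lipschitz in $X$, uniformly in $t$. The function $k$ is continuous at $(0,P_\infty(0))$, with value $k_0$. In particular, $a_\infty(t)^2=2k_0t+o(t)$.

Shrink $\mathcal O$ and $t_0$ so that the second right side in (\ref{fold}) is at least $3k_0/2$ for $q=Q_N$, $2\le N\le\infty$. If such a solution stays in $\mathcal O$ with $a>0$ on $(s,t_0]$, then
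\begin{equation}\label{trap}
a(t)^2\ge k_0(t-s),\qquad\int_s^{t_0}|\dot X|dt\le c\sqrt{t_0}.
\end{equation}
Keep $\mathcal O$ and shrink $t_0$ again. By (\ref{trap}), a solution with $X(t_0)$ close to $P_\infty(t_0)$ then stays in the concentric ball of half the radius, backward in time, as long as $a>0$. These conclusions persist when $R$ is replaced by $R+\varepsilon I$ with $\varepsilon$ small.

Let $(t_N,T]\subset(0,T]$ be the maximal interval on which $P_N$ exists and is locally strongly regular. By continuous dependence, $t_N\to0$ and $P_N(t_0)-P_\infty(t_0)=O(1/N)$. By (\ref{trap}), $P_N$ has a limit at $t_N$. Write $a_N$ for the least eigenvalue of $\alpha_N$. By maximality, either $a_N(t_N)=0$, or $t_N=0$ and $P_N$ is strongly regular on $[0,T]$.

{\it Step 2: a comparison estimate.} Let $X_1,X_2$ be solutions in $\mathcal O$ on $(s,t_0]$, with running weights $q_1,q_2$ and least eigenvalues $a_1,a_2\ge\sqrt{k_0(t-s)}$. Put $Y:=X_2-X_1$ and $Z:=a_2^2-a_1^2$. Suppose that
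\[
|q_1|\le c,\qquad|q_2-q_1|\le cN^{-1}(t-s)^{-1/2},\qquad|Y(t_0)|\le c/N.
\]
From (\ref{fold}),
\begin{equation}\label{YZ}
\dot Y=-\frac{V(t,X_1)Z}{a_1a_2(a_1+a_2)}+O\Big(\frac{|Y|}{a_2}+|q_2-q_1|\Big),\qquad|\dot Z|\le c\big(|Y|+a_2|q_2-q_1|\big).
\end{equation}
Let $Z^*(t):=\sup_{[t,t_0]}|Z|$. The first relation and Gronwall's inequality give $|Y(t)|\le c(N^{-1}+Z^*(t)(t-s)^{-1/2})$. The second then gives
\[
Z^*(t)\le\frac cN+c\int_t^{t_0}Z^*(t')(t'-s)^{-1/2}dt'.
\]
By Gronwall's inequality again,
\begin{equation}\label{comp}
|Z|\le c/N,\qquad|Y|+|\dot Z|\le cN^{-1}(t-s)^{-1/2}.
\end{equation}
Thus $NZ$ is H\"older continuous with exponent $1/2$, uniformly in $N$ and $s$.

{\it Step 3: convexity of the finite games.} Apply Step 2 to $(P_\infty,P_N)$ with $s=t_N$. Equation (\ref{L}) is the linearization of (\ref{ric}). Hence $N(P_N-P_\infty)\to L_0$ locally uniformly on $(0,T]$, and $NZ\to Z_0$ on $(0,t_0]$, where $Z_j:=2a_\infty|De(\cdot)|_{L_j}^2$. The uniform H\"older bound shows that $\kappa_0=Z_0(0+)$ exists and that
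\[
N\big(a_N(t_N)^2-a_\infty(t_N)^2\big)\to\kappa_0.
\]

Let $\kappa_0<0$ and let $N$ be large. Then $a_\infty(t_N)>0$, so $t_N>0$ and $a_N(t_N)=0$. Suppose that $J^0(0,0;\cdot)\ge0$ for the weights $(Q_N,H_N)$. By Lemma \ref{sly}, the equation with $R+\varepsilon I$ has a strongly regular solution on $[0,T]$. As $\varepsilon\downarrow0$ it converges to $P_N$ on $(t_N,T]$, and it satisfies (\ref{trap}) with $s=0$. Hence $a_N(t_N)^2\ge k_0t_N>0$, a contradiction. So $J^0(0,0;v)<0$ for some $v$. Along multiples of $v$, the cost of a deviating agent tends to $-\infty$ against any profile. This proves (i).

Let $\kappa_0>0$. Then $a_N(t_N)>0$ for large $N$, so (A4) holds. By (\ref{trap}), $|\alpha_N^{-1}|\le ct^{-1/2}$. Together with Lemma \ref{sly} on $[t,T]$, this gives (A5). By (\ref{Dzero}), $\tilde P_N\in\mathcal O$ on $[0,t_0]$, and the least eigenvalue $\tilde a_N$ of $\tilde\alpha$ is at least $a_N$. So Step 2 applies to $(P_N,\tilde P_N)$ with $s=0$. Since $N\Delta_N\to L_1$ locally uniformly on $(0,T]$, the limit $\kappa_1=Z_1(0+)\ge0$ exists as before. The H\"older bounds also give, for each fixed $\tau\ge0$,
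\begin{equation}\label{scale}
Na_N(\tau/N)^2\to\kappa_0+2k_0\tau,\qquad N\tilde a_N(\tau/N)^2\to\kappa_0+\kappa_1+2k_0\tau.
\end{equation}

{\it Step 4: evaluation of $\mathcal E_N$.} Put $\nu_N:=1/a_N-1/\tilde a_N$. On $[0,t_0]$ we have $a_N^2\ge a_N(0)^2+k_0t\ge(t+1/N)/c$. By (\ref{comp}), (\ref{YZ}) and Gronwall's inequality,
\[
0\le\nu_N\le\frac c{N(t+1/N)^{3/2}},\qquad|\Delta|\le\frac c{N(t+1/N)^{1/2}},\qquad\int_0^{t_0}\frac{|\Delta|}{\tilde a_N}dt\le\frac{c\log N}N.
\]
Let $F_N$ be uniformly bounded functions with $F_N(\tau/N)\to F$ for every $\tau$, where $F$ is constant. By (\ref{scale}) and dominated convergence,
\begin{equation}\label{dirac}
\sqrt N\int_0^{t_0}F_N\nu_Ndt\to\kappa_*F,
\end{equation}
where
\[
\kappa_*:=\int_0^\infty\Big(\frac1{\sqrt{\kappa_0+2k_0\tau}}-\frac1{\sqrt{\kappa_0+\kappa_1+2k_0\tau}}\Big)d\tau=\frac{\sqrt{\kappa_0+\kappa_1}-\sqrt{\kappa_0}}{k_0}.
\]
Integrating the first relation in (\ref{YZ}) now gives
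\begin{equation}\label{rankone}
\sqrt N\Delta_N(0)\to\kappa_*\,\beta_\infty(0)^\top ee^\top\beta_\infty(0).
\end{equation}

Assume (A6). The coefficients and data of (\ref{bvp}) converge in $L^1$, so $(\bar x_N,\phi_N)$ converges uniformly. Since $k_0>0$, there is a vector $z$ with $e^\top\beta_\infty(0)z=e^\top\delta_\infty(0)$. Translating the state by $z$ gives
\[
\mathcal N(\xi_1,f,g,\delta_N)=\mathcal N(\xi_1+z,f',g',\delta'),\qquad(f',g',\delta'):=(f-Az,\,g-Cz,\,\delta_N-\beta_Nz).
\]
Let $\Theta_N$ be the projection $\Theta$ along $P_N$. Then $(\Theta_N\delta')(\tau/N)\to0$ for every $\tau$. On $[0,t_0]$ we have $\alpha^{-1}-\tilde\alpha^{-1}=\nu_N\Theta_N+O(|\Delta|/\tilde a_N)$, and so
\[
|l|+|l_0|\le c\big(\nu_N|\Theta_N\delta'|+|\Delta|/\tilde a_N\big).
\]
On $[t_0,T]$, $|l|+|l_0|\le c/N$. By (\ref{Nbound}) and (\ref{dirac}), $\mathcal N(0,f',g',\delta')^2=o(N^{-1/2})$. Lemma \ref{semi} and (\ref{rankone}) therefore yield
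\[
2\sqrt N\mathcal E_N=\sqrt N\,\E|\xi_1+z|^2_{\Delta_N(0)}+o(1)\to\kappa_*\Sigma.
\]
Theorem \ref{main} gives (\ref{limit}).

Now replace $\lambda$ by $\vartheta\lambda$ in (\ref{aux}), where $0<\vartheta<1$. The calculation of the minimum is unchanged, except that $\kappa_1$ becomes $\vartheta\kappa_1$. Testing with $u^\circ$ shows that this minimum is at most $\vartheta\mathcal J_N(u^\circ)=\vartheta\epsilon_N(u^\circ)$. Divide by $\vartheta$, let $N\to\infty$, and then let $\vartheta\downarrow0$. This proves (\ref{worse}).

{\it Step 5: the signs.} Multiplying (\ref{YZ}) and (\ref{comp}) by $N$ and passing to the limit gives
\[
|L_j|\le ct^{-1/2},\qquad|\dot Z_j|\le c(1+|L_j|),\qquad|\dot L_j|\le c\big(|Z_j|t^{-3/2}+(1+|L_j|)t^{-1/2}\big).
\]
Suppose that $\kappa_j=0$. These inequalities give, in turn, $|Z_j|\le c\sqrt t$, then $|L_j|\le c(1+\log(t_0/t))$, and then $Z_j=o(\sqrt t)$. Hence $|D(t)e(t)|^2_{L_j(t)}\to0$.

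On the other hand, if $q\ge0$ and $L(T)\ge0$ in (\ref{L}), then $L\ge0$. Dropping the term $C_\infty^\top LC_\infty$ gives
\[
\liminf_{t\downarrow0}|D(t)e(t)|^2_{L(t)}\ge|p(T)|^2_{L(T)}+\int|p|_q^2dt.
\]
So $\kappa_j>0$ whenever the right side is positive. Since $p$ never vanishes, applying this to $L_0$, $-L_0$ and $L_1$ proves (iii).
\end{proof}

\begin{myrem}
We have $\Sigma>0$ whenever $\xi_1$ has nonsingular covariance. If $\Sigma\kappa_1>0$, the constant in (\ref{limit}) is positive and strictly smaller than that in (\ref{worse}). If $\Sigma>0$, the mean field feedback $u=-\alpha_\infty^{-1}(\beta_\infty x+\delta_\infty)$ used in \cite{CS} is not admissible. Indeed, an admissible state is $L^2$-continuous at $0$, so this relation would force $\liminf_{t\downarrow0}t\,\E|u(t)|^2\ge\Sigma/(2k_0)$.
\end{myrem}

The next bound is uniform in the data, however close they are to the boundary of convexity.

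\begin{mythm}\label{uniform}
Assume (A1)--(A3) and $n=d=1$. Suppose that, for some $\Lambda>0$,
\[
Q,H\ge0,\qquad\Gamma,\Gamma_0\le0,\qquad R\le-1/\Lambda,\qquad|B+CD|\ge1/\Lambda.
\]
Suppose also that $\Lambda$ bounds $T$, $\E\xi_1^2$, the sup norms of all coefficients, and the Lipschitz constants of $R$ and $D$. For every $N\ge2$ for which the strongly regular solution $P_N$ exists,
\[
\epsilon_N(\hat u)\le\frac c{\sqrt N+N\alpha_N(0)}\le\frac c{\sqrt N},
\]
where $c$ depends only on $\Lambda$.
\end{mythm}

\begin{proof}
Testing with $u=0$ gives $P_N\le c$, while $\alpha>0$ gives $D^2P_N\ge1/\Lambda$. Hence $|D|$, $P_N$ and $|\beta|=|B+CD|P_N$ are at least $1/c$. For a solution of (\ref{ric}) and $a=\alpha[X]$,
\begin{equation}\label{scalar}
\frac d{dt}a^2=2D^2\beta[X]^2+2a\big(\dot R+2D\dot DX-D^2(2A+C^2)X-D^2q\big).
\end{equation}
For $X=P_N$, the right side is at least $1/c$ whenever $a\le1/c$. Since $\alpha(0)$ and $T$ are bounded, it follows that $\alpha(t)^2\ge(\alpha(0)^2+t)/c$. Thus $\int\alpha^{-1}dt\le c$. By Remark \ref{K}, problem (\ref{bvp}) is uniquely solvable, $M\le c$, and $\|\bar x\|_\infty+\|\delta\|_\infty\le c$.

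Let $Z:=\tilde\alpha^2-\alpha^2\ge0$. Then $Z(T)=0$ and $\Delta\le c\min(\sqrt Z,Z/\alpha)$. By (\ref{scalar}),
\[
|\dot Z|\le c(\Delta+\lambda w)\le c(Z+1/N)t^{-1/2},
\]
so $Z\le c/N$. Put $\omega:=\min\{N^{-1/2},(N\alpha(0))^{-1}\}$. Then $\Delta\le c\omega$, $1/N\le c\omega$, and
\[
\int\Big(\frac1\alpha-\frac1{\tilde\alpha}\Big)dt\le c\int_{\alpha(0)^2}^\infty\min\{s^{-1/2},N^{-1}s^{-3/2}\}ds\le c\omega.
\]
For the data $(f,g,\delta)$, (\ref{l}) gives $|l|+|l_0|\le c(\alpha^{-1}-\tilde\alpha^{-1}+\Delta/\alpha)$. Lemma \ref{semi} yields $\mathcal E_N\le c\omega$, and Proposition \ref{finite} completes the proof.
\end{proof}

\section{Examples}

Both examples are scalar, and all coefficients not listed are zero. Whenever Theorem \ref{main} or \ref{threshold} is used, (A6) follows from Remark \ref{K}.

\begin{myexa}
Let $B=D=1$, $R=-1$, $H=2$, $\Gamma_0=-2$, $\bar\xi=0$ and $\E\xi_1^2=1$. The limiting Riccati equation is $\dot P=P^2/(P-1)$, so $\log P+1/P-t$ is constant. The critical horizon is $T^*=\log2-1/2$.

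For $T=T^*$, (A7) holds with $k_0=\Sigma=1$. Writing $P=P_\infty$, we have
\[
\Pi_\infty=-P^2,\qquad w_\infty=\frac{P^4}{P-1},\qquad2A_\infty+C_\infty^2=\frac d{dt}\log\frac{P-1}{P^2}.
\]
Thus $(P-1)/P^2$ is an integrating factor for (\ref{L}). Since $L_0(T)=8$,
\[
\kappa_0=4,\qquad\kappa_1=2\int P^2dt=2\int_1^2(P-1)dP=1.
\]
For $T>T^*$, replace $R$ by $-r$, with $r<1$ close to $1$. The solution with terminal value $H_N$ reaches $P=r$ after time $\log(H_N/r)+r/H_N-1$, which is less than $T$ for large $N$. By Lemma \ref{sly}, the original best-response problem is then not convex. Altogether, as $N\to\infty$,
\[
\epsilon_N^*=O(1/N)\quad(T<T^*),\qquad\epsilon_N^*\sim\frac{\sqrt5-2}{2\sqrt N}\quad(T=T^*),\qquad\epsilon_N^*=\infty\quad(T>T^*).
\]
At $T^*$ the optimal constant is about $0.118$, whereas that of $u^\circ$ is at least $0.125$. This game satisfies the hypotheses of Theorem \ref{uniform} with $\Lambda=2$. So the worst-case order in that class is exactly $N^{-1/2}$ for every $\Lambda\ge2$.
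\end{myexa}

\begin{myexa}
Let $T=2$, $H=1$, $\Gamma_0=-1$ and $\xi_i=0$. On $(1,2]$ take $B=R=1$. On $[0,1]$ take $D=1$, $R(t)=t-1/2$ and any bounded $g$. On $[0,1]$, both $P_N$ and $\Delta_N$ are constant, and $\alpha_N=t+s_N$ with
\[
s_N=\frac{H_N}{1+H_N}-\frac12\sim\frac1{2N}.
\]
The $\mu_N$ are uniformly bounded, and (A4)--(A5) hold. On $[1,2]$, $P_\infty=(3-t)^{-1}$ and $w_\infty=(3-t)^{-4}$. Hence $b_N:=\Delta_N(1)$ satisfies
\[
Nb_N\to\int_1^2\frac{(3-t)^2}4(3-t)^{-4}dt=\frac18.
\]
Also $\bar x=\phi=\chi=0$, while $\sigma=gR/\alpha_N$ on $[0,1]$ and $\sigma=0$ on $(1,2]$. By Theorem \ref{main} and (\ref{EN}),
\[
\epsilon_N^*=(1+o(1))\frac{b_N}2\int_0^1\frac{g(t)^2(t-1/2)^2}{(t+s_N)(t+s_N+b_N)}dt.
\]
For $g^2=t^\theta$ with $0\le\theta<1$, the substitution $t=\tau/N$ gives
\[
N^\theta\epsilon_N^*\to\frac1{64}\int_0^\infty\frac{\tau^\theta\,d\tau}{(\tau+1/2)(\tau+5/8)}>0.
\]
For $\theta=0$ the limit is $\frac18\log\frac54$. Thus the condition on $g$ in Theorem \ref{main} cannot be dropped, even though the best-response problem is uniformly convex for every $N$.

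That condition implies no rate. Given positive $\varepsilon_N\to0$, choose $N_1\ge8$ and $N_{j+1}>2N_j$ with $\varepsilon_{N_j}\le4^{-j}$. Let $g^2=\sum_j2^{-j}\mathbf 1_{[1/N_j,2/N_j]}$. Then $\int_0^1g^2t^{-1}dt<\infty$, so the condition holds and $\epsilon_N^*\to0$. However, $\epsilon_{N_j}^*\ge2^{-j}/c$ for large $j$, and so $\limsup_N\epsilon_N^*/\varepsilon_N=\infty$.
\end{myexa}

\section{Conclusions}

Under (A1)--(A6), the least Nash error of decentralized strategies is asymptotically the value of a single penalized LQ problem, and the optimal feedback of that problem attains it. This remains true when uniform convexity is lost in the limit, where the order $1/N$ can fail. We have not treated the borderline case $\kappa_0=0$, degeneracies that violate (A5), or models with common noise or coupled dynamics.

\end{document}
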